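# Support Graphs over a Fixed Set of Switches Are Polynomially Equivalent in Size to Boolean Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support graph decomposes an observed goal of a PRISM program into exclusive disjunctions and independent conjunctions. We determine how compact such graphs can be when independence is meant probabilistically, for all parameter values, as in the definition of Kameya and Sato. Let a goal depend on $n$ trials of switches with at most $q$ values. Suppose it has a Boolean circuit of size $s$ and the outcome counts take $K$ possible values. We prove that it has a support graph of size $n^{O(q)}(s+K)$, and that the linear dependence on $K$ is necessary in the worst case. For a fixed set of switches, support graphs and unrestricted Boolean circuits therefore have the same size up to a polynomial in $n$. This is an existence theorem, since finding the graphs is #P-hard. It also allows a graph to unfold into some contradictory explanations of probability zero. Even when contradictory minimal explanations are forbidden, some goals over one binary switch have polynomial-size support graphs but need size $2^n/n^{O(1)}$ if conjuncts must use disjoint trials.

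## 1 Introduction

Kameya and Sato [12] learn the parameters of a probabilistic logic program in two phases. Each observed goal is first compiled into a *support graph*, and the EM algorithm then runs on the graphs in linear time per iteration. They showed that this matches the specialized algorithms for hidden Markov models (HMMs) and probabilistic context-free grammars (PCFGs). Their language is far more general than these two models, which raises a basic question: *which goals have small support graphs?*

We answer this question for programs with a fixed set of switches, and determine the worst case for every way of sharing parameters among trials. Let $n$ be the number of trials and $q$ a bound on the number of values of a switch. Let $K$ be the number of possible vectors of outcome counts, that is, of values of the complete-data sufficient statistic.

- Every goal with a Boolean circuit of size $s$ has a support graph of size $n^{O(q)}(s+K)$. The graph uses no additional trials or switches and is valid for all parameter values (Theorem 1).
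- For every assignment of trials to switches, some goal with a circuit of size $(nq)^{O(1)}$ needs support graphs of size $K/(nq)^{O(1)}$ (Theorem 2).
- For a fixed set of switches, $K$ is polynomial in $n$. A family of goals then has polynomial-size support graphs if and only if it has polynomial-size Boolean circuits (Corollary 1).

Two qualifications apply. First, the results concern the size of the graphs and not the cost of finding them. Second, we impose the conditions that [12] places on the graph itself: acyclicity, exclusiveness and independence. That paper also assumes that no minimal explanation obtained by unfolding the program is contradictory. Theorem 1 drops this assumption, and we show that it must. Our exponential separation from decomposable graphs holds with the assumption in force (Corollary 2).

Sec. 2 reviews earlier work and Sec. 3 gives the definitions. The construction occupies Sec. 4, lower bounds are proved in Sec. 5, and Sec. 6 concludes.

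## 2 Background

### 2.1 Syntactic approach and semantic approach

There are two ways to justify multiplying the probabilities of conjuncts. The *syntactic approach* requires them to mention disjoint sets of random variables. This is called decomposability, and together with exclusive disjunctions it defines the language d-DNNF [4], which is used for inference and learning in ProbLog [6].

The *semantic approach* requires only that the conjuncts be independent under every parameter value. This is the independent support condition of [12] (see also [18]). The implemented PRISM system leaves independence to the programmer and treats different occurrences of a switch in a proof as independent [19].

If every random variable has its own parameters, two events are independent for all parameter values exactly when they depend on disjoint variables [15]. In PRISM, however, the trials of a switch share their parameters, and we shall see that this changes the situation completely.

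### 2.2 Limitations and problems

Decomposability is a severe restriction. Simple Boolean functions need decomposable circuits of exponential size [2]. Some languages for model counting go outside it, for instance by branching on parities [14].

Shared parameters are exploited in lifted inference. Niepert and Van den Broeck [16] explain its tractability by exchangeability: a function that depends only on a few counts can be summed count by count. This needs symmetry in the function being summed, whereas our goals need have no symmetry at all. We know of no earlier characterization of the size of support graphs under the semantic condition.

The likelihood of any goal is a polynomial with at most $K$ terms, so a short *numerical* expression for it always exists. A support graph has to do more. Each intermediate value must be the probability of an event, each product must come from independent events, and the last event must be the goal itself.

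### 2.3 The idea of the construction

We run a small automaton on *virtual trials*. Each virtual trial is a real trial whose position is selected by a Boolean circuit. Three known ideas make this possible.

1. Rearrangements of a sequence of trials are equally likely, so they give fair dice whatever the parameters are. This is due to von Neumann [20] and Elias [5].
2. A circuit can be evaluated with every wire masked by a die, so that the distribution of a wire does not depend on what it computes. This comes from the private circuits of Ishai, Sahai and Wagner [10]. We reuse a constant number of masks, as in [9], in a three-register scheme resembling that of Ben-Or and Cleve [1].
3. An automaton needs only that its next input be independent of its current state. Few constraints can be met with a small sample space, as in Koller and Megiddo [13]. Here we use the decomposition of a flow into paths.

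Our dice fail with a probability that depends on the unknown parameters. The construction must nevertheless keep every independence exact and recover the goal in every world.

## 3 Support graphs

A *signature* consists of finitely many switches $i$, each with a value set $V_i=\{0,\dots,|V_i|-1\}$ and $n_i\ge1$ trials. We assume $2\le|V_i|\le q$ and $n=\sum_i n_i\ge2$. The trials are numbered $1,\dots,n$, those of each switch consecutively, and are called *positions*. Position $j$ belongs to switch $i(j)$.

A *world* is an element $x$ of $\Omega=\prod_jV_{i(j)}$. Its probability is $P_\theta(x)=\prod_j\theta_{i(j),x_j}$, where $\theta$ ranges over the product $\Theta$ of the probability simplices on the $V_i$. A *literal* is an event $[x_j=v]$, which corresponds to a ground `msw` atom. A *goal* is a subset $G\subseteq\Omega$. Throughout, *independent* means independent under $P_\theta$ for every $\theta\in\Theta$.

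**Definition 1.** *A* support graph *is a finite sequence of* table atoms. *Each has a list of* t-explanations, *which are nonempty sets of literals and earlier table atoms. A t-explanation denotes the intersection of its members, and a table atom denotes the union of its t-explanations. We require that*

1. *the t-explanations of each table atom denote pairwise disjoint events, and*
2. *the members of each t-explanation are mutually independent.*

*It is a graph* for $G$ *if its last atom denotes $G$. Its* size *is the sum of the cardinalities of its t-explanations. It is* decomposable *if the members of each t-explanation reach disjoint sets of positions in the graph.*

Writing one clause per t-explanation turns a graph into a ground program. The t-explanations we construct have at most two members, so pairwise and mutual independence agree for them. Atoms and t-explanations that denote the empty event are tacitly deleted.

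### 3.1 A program example

The following program uses three trials of one binary switch.

```
(1) a(V):- msw(c,1,0), msw(c,2,V).
(2) a(V):- msw(c,1,1), msw(c,3,V).
(3) b(V):- msw(c,1,0), msw(c,3,V).
(4) b(V):- msw(c,1,1), msw(c,2,V).
(5) g:- a(1), b(0).
```

Both `a(1)` and `b(0)` depend on all three trials. Yet they are independent, because exchanging trials 2 and 3 whenever trial 1 shows 1 preserves every $P_\theta$. This exchange is a Fredkin gate [7]. The program is thus a support graph that is not decomposable. Unfolding clause (5) with clauses (1) and (4) gives a contradictory explanation, a point to which we return in Sec. 5.2.

### 3.2 Further definitions and basic rules

Let $\mathrm{sg}(G)$ be the least size of a support graph for $G$. Let $s(G)$ be the least number of binary NAND gates in a circuit that decides $G$ from the literals.

The *type* of a string on a set of positions records how often each switch takes each value. Strings on the same positions with the same type are *rearrangements* of each other. The number of types of worlds is

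$$K=\prod_i\binom{n_i+|V_i|-1}{|V_i|-1}.$$

Suppose the positions are cut into $r+1$ given intervals. The type of the prefix ending at a cut is determined by the type of the world and by the partial counts of the one switch that is cut. Hence

$$\#\{\text{tuples of types of the } r+1 \text{ intervals}\}\le K(n+1)^{rq}.\tag{1}$$

A *variable* is a function on $\Omega$. It is *tabled* if each of its level sets is a table atom or a literal. The *cost* of a step is the size it adds to the graph. We use three rules.

- **Automata.** The states of a layered deterministic automaton that reads distinct positions in a fixed order can be tabled at a cost linear in its number of transitions. Indeed, the current state is independent of the next position.
- **Combination.** If $Z$ and $Z'$ are tabled and independent, any function of $(Z,Z')$ can be tabled using the t-explanations $\{[Z=z],[Z'=z']\}$. The cost is linear in the product of the sizes of their ranges. By iteration, the same holds for a bounded number of mutually independent variables.
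- **Symmetry.** If $T:\Omega\to\Omega$ is a bijection that preserves types, composing a tuple of variables with $T$ does not change its joint distribution under any $P_\theta$.

## 4 Building support graphs

### 4.1 Naive approach

Listing the worlds of $G$ gives a graph of size $O(n|G|)$. We use this only for the few worlds from which dice cannot be made. All other worlds are grouped into cells.

**Definition 2.** *Let $F=(\mathbb Z/2)^b$ with $b\ge1$. Let $B_1,B_2,B_3,B'$ be consecutive intervals that partition the positions, where $B'$ may be empty. An $F$-cell is a nonempty set*

$$C=E_1\times E_2\times E_3\times\Omega'.$$

*Here $\Omega'$ is the set of all strings on $B'$, and $E_c$ is a set of strings on $B_c$ of pairwise distinct types, each with at least $|F|$ rearrangements. The restriction $x'$ of a world $x$ to $B'$ is its* tail, *and the rest is its* head.

Note that $|E_c|\le K$, since padding with zeros maps distinct types to distinct types.

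Choose $F$ with $n\le|F|<2n$. Call a string on an interval *rich* if it has at least $|F|$ rearrangements, and *minimal* if it is rich and has no rich proper prefix. Appending a symbol multiplies the number of rearrangements by at most $n$. A minimal string therefore has fewer than $2n^2$ of them.

For an interval $B$ and $\ell<2n^2$, let $E(B,\ell)$ be the set of minimal strings on $B$ that are lexicographically $\ell$-th among their rearrangements. Its members have distinct types.

Scan a world from the left and try to cut off three minimal strings in succession. If this succeeds, the world lies in exactly one cell of the form

$$E(B_1,\ell_1)\times E(B_2,\ell_2)\times E(B_3,\ell_3)\times\Omega'.$$

There are at most $n^3(2n^2)^3$ such cells. If it fails, the world is a concatenation of three possibly empty strings, each with fewer than $2n^2$ rearrangements. By Eq. 1, there are at most $(n+1)^2(2n^2)^3K(n+1)^{2q}$ such worlds. We have proved:

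**Lemma 1.** *For $n\le|F|<2n$, the set $\Omega$ is the disjoint union of $n^{O(1)}$ $F$-cells and at most $n^{O(q)}K$ further worlds.*

### 4.2 Masking approach

We next construct virtual trials. Let $F$ be arbitrary, and fix an $F$-cell $C$. Let $p$ be a map from $F$ to the tail positions of one switch $i$. Let $h:C\to F$ be computed by a NAND circuit with $m$ gates. We want a tabled variable that is distributed like a trial of $i$ and equals $x_{p(h(x))}$ on $C$.

**Dice.** For each $e\in E_c$, choose distinct rearrangements $e^{(z)}$, $z\in F$, with $e^{(0)}=e$. Members of $E_c$ have distinct types, so all the chosen strings are distinct. If the restriction of $x$ to $B_c$ is $e^{(z)}$, we call $e$ the *name* of block $c$ and $D_c(x)=z$ its *face*. Otherwise we put $D_c(x)=\bot$. We use the convention $\bot+z=\bot$.

Let $W$ be the event that no $D_c$ is $\bot$. For $x\in W$, let $\bar x\in C$ be obtained by replacing each of the three blocks with its name. For $f:C\to F$, define the *masked value*

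$$M_c(f)(x)=\begin{cases}D_c(x)+f(\bar x)&\text{if }x\in W,\\ D_c(x)&\text{otherwise.}\end{cases}$$

In particular, $M_c(0)=D_c$.

Given $f_1,f_2,f_3:C\to F$, let $T$ add $f_c(\bar x)$ to the face of each block $c$ when $x\in W$, and fix all other worlds. This map preserves names, the tail and types, and it is an involution. Moreover $M_c(f_c)=D_c\circ T$. The variables $D_1,D_2,D_3,x'$ depend on disjoint positions, so the symmetry rule gives:

$$M_1(f_1),\ M_2(f_2),\ M_3(f_3),\ x'\ \text{ are mutually independent.}\tag{2}$$

We identify the bit 1 with a fixed nonzero element of $F$, so that Boolean functions become $F$-valued. Let $\beta:F\to\mathbb Z/2$ be additive with $\beta(1)=1$, and put $\beta(\bot)=0$.

**Inputs.** An automaton that follows the trie of the chosen strings tables $D_c$. It also tables the pair consisting of $D_c$ and any one entry of the name. The cost is $(nq|F|)^{O(1)}|E_c|$.

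Let $f$ be a constant or a literal. Then $M_c(f)$ is a function of one such variable from each block and at most one tail entry. These are mutually independent, so $M_c(f)$ is tabled by combination.

**Multiplication.** Suppose $M_1(f)$, $M_2(f')$ and $M_3(g)$ are tabled, where $f$ and $f'$ are Boolean. Let $z\in F$. We show how to table $M_3(g+zff')$.

For the four choices of $\phi$ as $0$ or $f$ and of $\phi'$ as $0$ or $f'$, put

$$U_{\phi,\phi'}=\beta(M_1(\phi))\,\beta(M_2(\phi')).$$

Each of these bits is tabled by combination, using Eq. 2. Their sum modulo 2 is

$$\bigl(\beta(M_1(f))+\beta(D_1)\bigr)\bigl(\beta(M_2(f'))+\beta(D_2)\bigr),$$

which equals $f(\bar x)f'(\bar x)$ on $W$ and 0 elsewhere. So if we start from $Z=M_3(g)$ and replace $Z$ by $Z+zU$ for each of the four bits $U$ in turn, we end with $M_3(g+zff')$.

To apply the combination rule, we must check at each step that the current $Z$ is independent of the next $U$. Where $D_3=\bot$ we have $Z=\bot$. Elsewhere write $Z=D_3+\delta$. Changing the face of the third block while keeping its name leaves membership in $W$, the world $\bar x$, and $D_1,D_2$ unchanged. It therefore leaves $\delta$ and $U$ unchanged.

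Let $T'$ add $\delta(x)$ to the third face when $D_3\ne\bot$, and fix all other worlds. By the preceding remark, $T'$ is a type-preserving involution, and $(Z,U)=(D_3,U)\circ T'$. Now $D_3$ and $U$ are independent by Eq. 2 with $f_3=0$. Hence so are $Z$ and $U$.

The whole multiplication step costs $O(|F|^2)$, and it works for any permutation of the three blocks.

**Gates and output.** The NAND of $f$ and $f'$ is $1+ff'$. Going through the circuit, we can therefore table $M_1(f)$, $M_2(f)$ and $M_3(f)$ for every gate $f$. Write $h=\sum_kz_kh_k$, where the $z_k$ form a basis of $F$ and the $h_k$ are the output bits. Then $b$ more multiplication steps, with $f'=1$, table $M=M_3(h)$.

Put $p(\bot)=p(0)$ and $Y(x)=x_{p(M(x))}$. We have the disjoint union

$$[Y=v]=\bigcup_{z\in F\cup\{\bot\}}[M=z]\cap[x_{p(z)}=v].$$

By Eq. 2, $M$ is independent of the tail. This formula therefore tables $Y$ and shows that $P_\theta(Y=v)=\theta_{i,v}$. On $C$, all faces are 0 and $\bar x=x$, so $M=h(x)$. We have proved:

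**Lemma 2.** *Let $C$, $p$ and $h$ be as above. At cost $(nq|F|)^{O(1)}(m+|E_1|+|E_2|+|E_3|)$ one can table a variable $Y$ such that*

$$P_\theta(Y=v)=\theta_{i,v}\ \text{ for all }\theta,v,\qquad Y(x)=x_{p(h(x))}\ \text{ for all }x\in C.$$

*Given the circuit and the strings $e^{(z)}$, the construction takes time polynomial in this bound.*

### 4.3 Rerouting an automaton

Fix a goal $G$ and a cell $C$ from Lemma 1. We shall table $G\cap C$ at cost $n^{O(q)}(s(G)+K)$.

Write tails as $y_1\dots y_r$, and let $\Omega'_t$ be the set of tails of type $t$. A *class* is a set $\{\rho\}\times\Omega'_t\subseteq C$, where $\rho$ is a head. The worlds in a class are equally likely under every $P_\theta$. A head in $C$ is determined by the types of its three blocks, so Eq. 1 bounds the number of classes by $n^{O(q)}K$.

**Step 1: splitting the goal into parts of standard sizes.** A *label* is either the symbol $*$ or a pair $(j,u)$, where $0\le j<r$ and $u$ is a vector of value counts for the switch of entry $j+1$. There are $n^{O(q)}$ labels. Let $R_*=\Omega'$. Let $R_{(j,u)}$ consist of the tails such that

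- those entries among $y_1,\dots,y_j$ that belong to the switch of entry $j+1$ have count vector $u$, and
- the entries $y_{j+1},\dots,y_r$ are nondecreasing within each switch.

We claim that every integer $a$ with $0\le a\le|\Omega'_t|$ is a sum of numbers $|R_\lambda\cap\Omega'_t|$ over distinct labels $\lambda$. The argument is that of enumerative coding [3].

For $a=|\Omega'_t|$, use $*$. Otherwise, order $\Omega'_t$ lexicographically from the last entry, and let $y^\circ$ be its $(a+1)$-th element. Group the $a$ earlier tails by the last index $j+1$ at which they differ from $y^\circ$, and by their value $v$ there. Each nonempty group consists of all tails of type $t$ with prescribed entries $j+1,\dots,r$. Its members share one count vector $u$, and for fixed $j$, different $v$ give different $u$. Sorting the prescribed entries within each switch maps the group bijectively onto $R_{(j,u)}\cap\Omega'_t$. This proves the claim.

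In each class, apply the claim to the number of worlds of $G$. Divide these worlds, in lexicographic order, into consecutive runs of the resulting sizes. Let $G_\lambda$ be the union over all classes of the runs labeled $\lambda$. The sets $G_\lambda$ partition $G\cap C$, and for every class,

$$|G_\lambda\cap(\{\rho\}\times\Omega'_t)|\in\{0,\ |R_\lambda\cap\Omega'_t|\}.\tag{3}$$

It suffices to table each $G_\lambda$. Fix $\lambda$.

**Step 2: a reference automaton.** Consider a layered deterministic automaton that has one initial state for each head $\rho$ of $C$ and reads the tail. After $k$ entries, its state records $\rho$, the type of $y_1\dots y_k$, the last entry, and a flag telling whether a condition defining $R_\lambda$ has been violated. A final state is *accepting* if no condition was violated.

By Eq. 1, the automaton has $n^{O(q)}K$ transitions. The worlds of a single class use only $n^{O(q)}$ of them, because the class fixes $\rho$ and the counts of every switch that has been read completely.

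**Step 3: rerouting.** Fix a class $\{\rho\}\times\Omega'_t$, and count how many of its worlds use each transition. These counts form an integer flow from the initial state $\rho$ to final states of type $t$.

Repeatedly choose a path from $\rho$ to a final state on which the flow is positive, and subtract its minimum flow along the path. Each round empties a transition. The flow is thus a sum of $n^{O(q)}$ paths with positive integer multiplicities. Every such path spells a tail of type $t$. The multiplicities total $|\Omega'_t|$, and those of the accepting paths total $|R_\lambda\cap\Omega'_t|$.

Assign the worlds of the class to these paths, giving each path as many worlds as its multiplicity. If the class meets $G_\lambda$, Eq. 3 allows us to send exactly the worlds of $G_\lambda$ to accepting paths, and we do so. We fill the paths one after another in lexicographic order of the worlds, separately for those in $G_\lambda$ and for the rest.

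Do this for every class, and let $\varphi(x)$ be the tail spelled by the path assigned to $x\in C$. The map $\varphi$ has three properties.

- **(a)** $\varphi(x)$ is a rearrangement of $x'$.
- **(b)** In each class, every transition is used by the same number of worlds whether the automaton reads $\varphi(x)$ or $x'$.
- **(c)** $\varphi$ is computed on $C$ by a circuit of size $s(G)+n^{O(q)}K$.

Properties (a) and (b) hold by construction. For (c), fix the class of $x$ and the truth value of $x\in G$. Then $\varphi$ is constant on each of $n^{O(q)}$ lexicographic intervals. The circuit evaluates $G$ once, identifies the class, and compares $x$ with the interval endpoints. These endpoints and the values of $\varphi$ are built into the circuit.

**Step 4: tabling the rerouted states.** Let entry $k$ of the tail belong to switch $i$. By (a), some tail position of switch $i$ carries the value $\varphi(x)_k$. By (c), a circuit of size $s(G)+n^{O(q)}K$ finds the first such position. Since $|F|\ge n$, we can name all tail positions of $i$ by elements of $F$. Lemma 2 now tables, at cost $n^{O(q)}(s(G)+K)$, a variable $Y_k$ with

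$$P_\theta(Y_k=v)=\theta_{i,v},\qquad Y_k(x)=\varphi(x)_k\ \text{ for }x\in C.$$

For a state $\sigma$, let $A_\sigma$ be the set of $x\in C$ for which the automaton passes through $\sigma$ when it reads $\varphi(x)$. Define $A^\circ_\sigma$ in the same way using the real tail $x'$. If $\sigma$ is in layer $k-1$, property (b) gives

$$P_\theta(A_\sigma\cap[Y_k=v])=P_\theta(A^\circ_\sigma\cap[x'_k=v])=P_\theta(A^\circ_\sigma)\,\theta_{i,v}.$$

Summing over $v$ yields $P_\theta(A_\sigma)=P_\theta(A_\sigma^\circ)$. Hence $A_\sigma$ and $[Y_k=v]$ are independent.

For a state $\sigma'$ in layer $k$, we have the disjoint union

$$A_{\sigma'}=\bigcup_{\sigma\xrightarrow{v}\sigma'}A_\sigma\cap[Y_k=v].$$

By the independence just shown, this is a legitimate table atom. For an initial state $\rho$, the event $A_\rho$ is a conjunction of literals on distinct positions. So all the $A_\sigma$ are tabled at an additional cost of $n^{O(q)}K$. Finally, $G_\lambda$ is the disjoint union of the $A_\sigma$ over those accepting states whose class meets $G_\lambda$.

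We take the disjoint union over all labels and all cells, and list the worlds of $G$ that lie in no cell. By Lemma 1, we obtain the main theorem.

**Theorem 1.** *For every signature and every goal $G\subseteq\Omega$,*

$$\mathrm{sg}(G)\le n^{O(q)}\,(s(G)+K).$$

*The constant in the exponent is absolute, and the graph uses only the $n$ given trials.*

Conversely, a support graph is a Boolean circuit, so $s(G)=O(\mathrm{sg}(G)+1)$. If the switches and their value sets are fixed, then $K=n^{O(1)}$. We therefore have:

**Corollary 1.** *Over a fixed finite set of switches, $\mathrm{sg}(G)+1$ and $s(G)+1$ agree up to a factor $n^{O(1)}$ for every goal $G$ on $n$ trials. In particular, the goal families with polynomial-size support graphs are closed under complement, intersection and union.*

The corollary covers every program with a fixed finite set of switches whose goals involve polynomially many trials and can be decided from their outcomes in polynomial time. One example is connectivity of a network whose links share an unknown failure probability. Another is the generation of a given sentence, within polynomially many steps, by a fixed stochastic type-0 grammar.

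The circuits in Step 3 contain information obtained by counting the worlds of $G$. This is unavoidable. A support graph over one binary switch gives $|G|$ in polynomial time when evaluated at $\theta=(1/2,1/2)$, so constructing one from a circuit is #P-hard.

### 4.4 Graphical EM algorithm

The inside pass of the graphical EM algorithm evaluates the polynomial $Q(\theta)$ obtained by reading unions as sums and intersections as products. Its outside pass is the chain rule and yields

$$\eta_{i,v}=\frac{\theta_{i,v}}{Q}\frac{\partial Q}{\partial\theta_{i,v}}.$$

In our graphs one trial can occur many times in a proof, so these numbers need a correction before they are used as expected counts.

Let $P$ be the polynomial $\sum_{x\in G}\prod_j\theta_{i(j),x_j}$. The expected counts given $G$ are $\eta^*_{i,v}=(\theta_{i,v}/P)\,\partial P/\partial\theta_{i,v}$. By Definition 1, $P-Q$ vanishes on $\Theta$. At an interior point of $\Theta$, its derivative in $\theta_{i,v}$ therefore does not depend on $v$. Thus $\eta^*_{i,v}=\eta_{i,v}+c_i\theta_{i,v}$ for some $c_i$, which is determined by $\sum_v\eta^*_{i,v}=n_i$. This gives:

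**Proposition 1.** *For a nonempty goal and positive parameters, the expected counts over the $n$ trials are*

$$\eta^*_{i,v}=\eta_{i,v}+\theta_{i,v}\Bigl(n_i-\sum_{w\in V_i}\eta_{i,w}\Bigr).$$

*An exact EM iteration, with these trials as complete data, thus takes a number of arithmetic operations linear in the size of the graph and the number of parameters.*

## 5 Complexity

### 5.1 The dependence on $K$

We show that the term $K$ in Theorem 1 is needed for every signature. The proof combines the lower envelopes of Jerrum and Snir [11] with the thin-set argument of Gashkov and Sergeev [8].

Represent a type by its vector of counts of *nonzero* values, which determines it. For some $w\in\{0,\dots,n\}$, the set $U$ of such vectors with coordinate sum $w$ has at least $K/(n+1)$ elements. Put $a=2\lceil\log_2K\rceil+2$ and $k=a^3$. Since $K\le q^n$, both are $(nq)^{O(1)}$.

**The goal.** Choose a random subset $S\subseteq U$ whose membership bits are fair and $a^2$-wise independent. To do so, encode types in a field of characteristic 2, and take one bit of the value of a random polynomial of degree less than $a^2$. Every resulting $S$ has a circuit of size $(nq)^{O(1)}$.

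Consider sumsets $A+B\subseteq U$ with $|A|=|B|=a$ and all $a^2$ sums distinct. Each is determined by one row and one column of its addition table, so there are at most $K^{2a}$ of them. The probability that $S$ contains one is at most $K^{2a}2^{-a^2}\le1/16$. Also, $|S|\ge|U|/4$ with probability at least $1/3$, by Markov's inequality applied to $|U\setminus S|$. Fix an $S$ of at least this size that contains no such sumset.

Then $S$ contains no $A+B$ with $|A|,|B|\ge k$. Otherwise, take $A'\subseteq A$ of size $a$. Greedily choose $a$ elements of $B$ whose pairwise differences avoid $A'-A'$. Each choice excludes at most $a^2$ candidates, so this is possible, and it produces a forbidden sumset.

Let $G$ be the set of worlds whose type lies in $S$.

**Leading terms.** Take a support graph for $G$ of size $m$, possibly using further trials of the same switches. It computes $P_\theta(G)$ with at most $m$ binary additions and multiplications. Substitute

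$$\theta_{i,v}=\varepsilon z_{i,v}\quad(v\ne0),\qquad \theta_{i,0}=1-\varepsilon\sum_{v\ne0}z_{i,v}.$$

By induction, every gate has a value $\varepsilon^d(f(z)+O(\varepsilon))$, where $f$ is a nonzero polynomial with nonnegative coefficients. A product multiplies the leading polynomials. A sum adds them if their orders agree, and otherwise keeps the one of lower order.

Let $A_g$ be the set of exponent vectors of the leading polynomial at gate $g$. These sets are formed from singletons by at most $m$ unions and sumsets, and the output set is $S$.

**Counting.** Put $B_g=\{b: b+A_g\subseteq S\}$. Suppose $|S|\ge k$, and fix a derivation of an element of $S$, which uses one child of each union and both children of each sumset. At every gate $g$ of the derivation, the element is a sum of a member of $A_g$ and a member of $B_g$.

Descend from the output to a gate $g$ with $|A_g|\ge k$ whose children in the derivation all have sets of size less than $k$. Then $|B_g|<k$. So the element lies in a set of size less than $k^3$, of the form $B_g+A_{g'}$ or $B_g+A_{g'}+A_{g''}$, where $g',g''$ are children of $g$. Each gate gives at most two such sets. Hence $|S|\le2mk^3$, which also holds trivially if $|S|<k$. We therefore have:

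**Theorem 2.** *For every signature there is a goal $G$ with $s(G)\le(nq)^{O(1)}$ all of whose support graphs have size at least $K/(nq)^{O(1)}$. This holds even if the graphs may use further trials of the switches.*

For bounded $q$, the two theorems show that the worst-case size for goals with polynomial-size circuits is $K$, up to polynomial factors in $n$.

### 5.2 Decomposability and contradictory explanations

Regard a graph as a definite program. A *minimal explanation* is a minimal set of literals from which the last atom is derivable. It is *contradictory* if it gives two values to one position. Assumption 1 of [12] excludes this.

Theorem 1 would be false under that restriction. Index the trials of one binary switch by the edges of a complete graph. Let $G$ say that the edges with value 1 are exactly the edges of a clique of a given size. This goal has a polynomial-size circuit. No two of its worlds differ in just one position, so noncontradictory minimal explanations would be exactly its worlds. Making all literals $[x_j=0]$ true would then turn the support graph into a monotone circuit for the clique problem. For suitable clique sizes, such circuits have superpolynomial size by Razborov's theorem [17].

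The restriction nevertheless leaves an almost maximal gap between independence and decomposability. Apply Theorem 2 to $n$ binary switches with one trial each. This gives a set $G_0\subseteq\{0,1\}^n$ whose worlds all have $w$ ones. Now regard the positions as trials of a *single* switch, and put

$$G=G_0\cup\{x:\ \textstyle\sum_jx_j\not\equiv w\pmod 2\}.$$

Theorem 1 gives a polynomial-size graph for $G$. Conjoin its last atom with an atom for $\bigwedge_j([x_j=0]\vee[x_j=1])$. The latter denotes $\Omega$, so it is independent of everything.

Every explanation now mentions all positions. A contradictory one contains two worlds that differ in one position. One of these belongs to $G$ by parity, so the explanation is not minimal. The minimal explanations are therefore exactly the worlds of $G$, and they are consistent and exclusive. Adding the complement of $G$ as a second observable goal, defined by listing its worlds, gives the uniqueness condition of [12] without changing the graph for $G$.

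On the other hand, a decomposable graph for $G$ of size $m$ gives one for $G_0$ of size $n^{O(1)}m$. First make its conjunctions binary. Then split each atom according to the number of ones on the positions it reaches. Whenever a t-explanation reaches fewer positions than its atom, count the missing ones with an automaton. Do the same for the positions missed by the last atom, and keep the total $w$.

A decomposable graph remains a support graph when each trial is given its own switch. Theorem 2, with $K=2^n$, then yields:

**Corollary 2.** *There are goals on $n$ trials of one binary switch that have support graphs of size $n^{O(1)}$ with consistent and exclusive minimal explanations, although every decomposable support graph for them has size at least $2^n/n^{O(1)}$.*

### 5.3 Checking independence

Decomposability can be checked in polynomial time. We close by showing that the semantic condition is hard to check. Deciding whether a Boolean circuit $f$ on $k\ge1$ inputs accepts exactly half of them is complete for the exact counting class $\mathrm{C_=P}$ [21].

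Given $f$, take one binary switch with $\theta=P_\theta(x_j=1)$. Let $F=\mathbb Z/2$. Let $C$ have three blocks of length two with $E_c=\{01\}$, followed by a tail of $k$ pairs. Let $p(0)$ and $p(1)$ be the first and second positions of the first tail pair.

If some tail pair has equal entries, put $h=0$. Otherwise the first entries of the pairs form an input $z$, and we let $h$ point to the entry of the first pair that equals $f(z)$. Lemma 2 constructs in polynomial time a tabled variable $Y$ with

$$P_\theta(C\cap[Y=1])=P_\theta(C)\Bigl(\theta+\bigl(|f^{-1}(1)|-2^{k-1}\bigr)\,\theta^k(1-\theta)^k\Bigr).$$

Table $C$, and add a last atom with the single t-explanation $\{C,[Y=1]\}$. Since $P_\theta(Y=1)=\theta$, its two members are independent exactly when $f$ accepts half of its inputs. We therefore have:

**Proposition 2.** *Deciding the independence condition is $\mathrm{C_=P}$-hard, even for graphs over one binary switch in which every requirement of Definition 1 is known to hold except the independence of one t-explanation.*

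## 6 Conclusion

For a fixed set of switches, exclusive disjunction and independent conjunction express every goal as compactly as unrestricted Boolean circuits do, up to a polynomial in the number of trials. For a growing set of switches with boundedly many values, the worst-case additional cost is the number of values of the sufficient statistic, again up to such a polynomial. So with a fixed set of switches, a superpolynomial lower bound for the graphs of Definition 1 would be a superpolynomial lower bound for general circuits.

Two problems remain. One is to characterize the size of support graphs when contradictory minimal explanations are forbidden. The other is to find broad classes of programs for which the independence created by shared parameters can be discovered efficiently.

## References

1. Ben-Or, M. and Cleve, R., Computing algebraic formulas using a constant number of registers, *SIAM J. on Computing*, Vol.21, No.1, 1992.
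2. Bova, S., Capelli, F., Mengel, S. and Slivovsky, F., Knowledge compilation meets communication complexity, *Proc. of IJCAI'16*, 2016.
3. Cover, T. M., Enumerative source encoding, *IEEE Trans. on Information Theory*, Vol.19, No.1, 1973.
4. Darwiche, A. and Marquis, P., A knowledge compilation map, *J. of Artificial Intelligence Research*, Vol.17, 2002.
5. Elias, P., The efficient construction of an unbiased random sequence, *Annals of Mathematical Statistics*, Vol.43, No.3, 1972.
6. Fierens, D., Van den Broeck, G., Renkens, J., Shterionov, D., Gutmann, B., Thon, I., Janssens, G. and De Raedt, L., Inference and learning in probabilistic logic programs using weighted Boolean formulas, *Theory and Practice of Logic Programming*, Vol.15, No.3, 2015.
7. Fredkin, E. and Toffoli, T., Conservative logic, *International J. of Theoretical Physics*, Vol.21, 1982.
8. Gashkov, S. B. and Sergeev, I. S., A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials, *Sbornik: Mathematics*, Vol.203, No.10, 2012.
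9. Gross, H., Stoffelen, K., De Meyer, L., Krenn, M. and Mangard, S., First-order masking with only two random bits, *Proc. of the ACM Workshop on Theory of Implementation Security*, 2019.
10. Ishai, Y., Sahai, A. and Wagner, D., Private circuits: securing hardware against probing attacks, *Proc. of CRYPTO'03*, 2003.
11. Jerrum, M. and Snir, M., Some exact complexity results for straight-line computations over semirings, *J. of the ACM*, Vol.29, No.3, 1982.
12. Kameya, Y. and Sato, T., Efficient EM learning with tabulation for parameterized logic programs, *Proc. of CL 2000*, 2000.
13. Koller, D. and Megiddo, N., Constructing small sample spaces satisfying given constraints, *SIAM J. on Discrete Mathematics*, Vol.7, No.2, 1994.
14. Koriche, F., Lagniez, J.-M., Marquis, P. and Thomas, S., Knowledge compilation for model counting: affine decision trees, *Proc. of IJCAI'13*, 2013.
15. Miklau, G. and Suciu, D., A formal analysis of information disclosure in data exchange, *J. of Computer and System Sciences*, Vol.73, No.3, 2007.
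16. Niepert, M. and Van den Broeck, G., Tractability through exchangeability: a new perspective on efficient probabilistic inference, *Proc. of AAAI'14*, 2014.
17. Razborov, A. A., Lower bounds on the monotone complexity of some Boolean functions, *Soviet Mathematics Doklady*, Vol.31, 1985.
18. Sato, T. and Kameya, Y., Parameter learning of logic programs for symbolic-statistical modeling, *J. of Artificial Intelligence Research*, Vol.15, 2001.
19. Sato, T. and Meyer, P., Infinite probability computation by cyclic explanation graphs, *Theory and Practice of Logic Programming*, Vol.14, No.6, 2014.
20. von Neumann, J., Various techniques used in connection with random digits, *National Bureau of Standards Applied Mathematics Series*, Vol.12, 1951.
21. Wagner, K. W., The complexity of combinatorial problems with succinct input representation, *Acta Informatica*, Vol.23, 1986.
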